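# Bilinear Saddle-Point Problems on Spectahedra: The Parallel Rate $O(1/t^{3/2})$ and Its Conditional Optimality

Claude

*Autonomous unpublished manuscript*

*We consider explicitly given bilinear saddle-point problems whose cost function is bounded by 1 and whose two domains are Euclidean balls, simplexes, block-$\ell_1$ balls, nuclear-norm balls, or spectahedra. First-order methods need about $1/\epsilon$ consecutive steps to reach accuracy $\epsilon$ on this class. We show that parallel time $\epsilon^{-2/3}$ suffices, up to polylogarithmic factors and with polynomial work. We then show that the exponent $2/3$ cannot be lowered, even for nuclear-norm-constrained least squares with free preprocessing of the matrix. This lower bound assumes that some computations with small memory are inherently sequential.*

## 1 Introduction

Juditsky and Nemirovski (2011), following Nesterov (2005) and Nemirovski (2004), explain how the structure of a convex problem lets one escape a black-box lower bound. Many nonsmooth problems, including Lasso, block Lasso, and nuclear-norm minimization, can be written as

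$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\phi(x,y)\tag{1}$$

with a bilinear cost and standard domains. The mirror-prox algorithm then converges at the nearly dimension-independent rate $O(1/t)$ instead of $O(1/\sqrt t)$.

The rate $O(1/t)$ is in turn regarded as final, because it is optimal for $\min_{\|x\|_2\le1}\|Ax-b\|_2$ (Nemirovski, 1992). But this is another black-box bound, in which $A$ is accessible only through matrix-vector products. It leaves open how far structure can take us when *all* the data may be used.

To make this question meaningful, we must say what counts as a step. We allow any computation with polynomial work and polylogarithmic parallel time. This includes a mirror-prox step, a matrix exponential, and the solution of a linear system. We prove two results.

- When both domains are affine images of spectahedra and $|\phi|\le1$, problem (1) can be solved to accuracy $\epsilon$ in $\epsilon^{-2/3}$ such steps, up to polylogarithmic factors (Theorem 3.4). To our knowledge, the best previous nearly dimension-independent bound on spectahedra was $1/\epsilon$.
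- Every program with $T$ instructions and $C\log T$ bits of memory can be encoded in a nuclear-norm-constrained least squares problem of size $T^{O(\sqrt C)}$, to be solved to accuracy of order $T^{-3/2}$ (Theorem 4.1). Hence the exponent $2/3$ is optimal, unless all such programs can be accelerated by a power of $T$ with work far below their number $T^C$ of memory states.

Under the latter proviso, the limit of nearly dimension-independent convergence on this class is therefore $t^{-3/2}$.

Section 2 reduces (1) to a symmetric problem on one spectahedron. The algorithm is developed in Section 3 and the lower bound in Section 4. Earlier work and the scope of the results are discussed in Section 5.

For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the spectral, Frobenius, and nuclear norms. We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices, and $\Sigma_n=\{Z\in\mathbf S^n:Z\succeq0,\ \operatorname{Tr}Z=1\}$.

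## 2 Reformulation on a Single Spectahedron

### 2.1 Standard Domains and the Complexity Model

A *standard domain* is the image of some $\Sigma_n$ under an explicitly given affine mapping. Here are the main examples.

1. The simplex consists of the diagonals of matrices from $\Sigma_n$.
2. The unit nuclear-norm ball in $\mathbb R^{p\times q}$ consists of the doubled off-diagonal blocks of matrices from $\Sigma_{p+q}$.
3. The block-$\ell_1$ ball $\{x:\sum_i\|x^i\|_2\le1\}$ is an image of a nuclear-norm ball. Index the rows of a matrix $\Xi$ by coordinates and its columns by blocks, and let $x^i$ be the part of column $i$ lying in block $i$. Then $\sum_i\|x^i\|_2\le\|\Xi\|_1$, with equality when all other entries vanish. Euclidean balls and $\ell_1$ balls are special cases.
4. Complex density matrices are the matrices $[I,\mathrm iI]\,Z\,[I,\mathrm iI]^*$, $Z\in\Sigma_{2n}$.

We assume that $\mathcal X,\mathcal Y$ in (1) are standard, that $\phi$ is affine in each argument, and that $|\phi|\le1$ on $\mathcal X\times\mathcal Y$. The data are rational, and $N$ bounds both their total bit length and the dimensions. An *$\epsilon$-solution*, $0<\epsilon\le1/2$, is a feasible pair with

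$$\epsilon_{\rm sad}(x,y):=\max_{y'\in\mathcal Y}\phi(x,y')-\min_{x'\in\mathcal X}\phi(x',y)\le\epsilon .$$

Parallel algorithms are Boolean circuits of fan-in two. Size measures work, and depth measures parallel time.

### 2.2 Symmetrization

The *symmetric problem* is specified by a linear mapping $F:\mathbf S^n\to\mathbf S^n$ such that

$$\langle FZ,Z\rangle=0,\qquad\|FZ\|\le\|Z\|_1\qquad\forall Z\in\mathbf S^n.\tag{2}$$

To solve it to accuracy $\bar\epsilon$ means to find $Z\in\Sigma_n$ with $\lambda_{\max}(-FZ)\le\bar\epsilon$.

**Lemma 2.1.** *Let $\mathcal X,\mathcal Y$ be images of $\Sigma_{n_1},\Sigma_{n_2}$. Finding an $\epsilon$-solution to (1) reduces to solving a symmetric problem with $n=n_1+n_2+1$ to accuracy $\bar\epsilon=\epsilon/80$.*

*Proof.* Pull $(3+\phi)/2$ back to $\Sigma_{n_1}\times\Sigma_{n_2}$ and make it homogeneous by means of the traces. This gives a bilinear form $\psi$ with values in $[1,2]$ on that set. Denote the diagonal blocks of $Z\in\mathbf S^n$ by $X,Y,\tau$, and put

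$$B(Z,Z')=\psi(X,Y')-\psi(X',Y)+\tau(\operatorname{Tr}X'-\operatorname{Tr}Y')-\tau'(\operatorname{Tr}X-\operatorname{Tr}Y).$$

This form is skew-symmetric, and $|B|\le2$ on $\Sigma_n\times\Sigma_n$. Thus $\langle FZ,Z'\rangle=-B(Z,Z')/2$ defines a mapping satisfying (2).

Let $Z$ solve the symmetric problem, and set $\epsilon'=\epsilon/40$, $a=\operatorname{Tr}X$, $b=\operatorname{Tr}Y$. Testing the inequality $B(Z,Z')\le\epsilon'$ on each of the three blocks gives

$$\max_{Y'\in\Sigma_{n_2}}\psi(X,Y')\le\tau+\epsilon',\qquad\min_{X'\in\Sigma_{n_1}}\psi(X',Y)\ge\tau-\epsilon',\qquad b\le a+\epsilon'.$$

In particular, $a-\epsilon'\le\tau\le2b+\epsilon'$. Since $a+b+\tau=1$, it follows that $a\ge1/4-\epsilon'\ge1/5$ and $b>0$.

Let $\overline v=\max_{Y'}\psi(X/a,Y')$ and $\underline v=\min_{X'}\psi(X',Y/b)\le2$. Then $a\overline v\le b\underline v+2\epsilon'\le a\underline v+4\epsilon'$. Hence the images of $X/a$ and $Y/b$ satisfy $\epsilon_{\rm sad}=2(\overline v-\underline v)\le40\epsilon'=\epsilon$. $\square$

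## 3 An Algorithm with Rate $O(1/t^{3/2})$

### 3.1 Preliminaries

Let $F$ satisfy (2). For $\Theta,K\in\mathbf S^n$ we set

$$\Phi(\Theta)=\ln\operatorname{Tr}e^{\Theta},\qquad P(\Theta)=\nabla\Phi(\Theta)=\frac{e^\Theta}{\operatorname{Tr}e^\Theta},\qquad Q_\Theta(K)=D^2\Phi(\Theta)[K,K].$$

The function $\Phi$ is convex, is 1-Lipschitz with respect to $\|\cdot\|$, and majorizes $\lambda_{\max}$.

We will build a matrix $X\succeq0$ of large trace while keeping $\Phi(-FX)$ bounded. The steps have the form $X\mapsto X+\gamma W$, with stepsizes $\gamma$ that are on average much larger than those of mirror prox.

In the diagonal case, such steps can be found by Newton's method, because a bounded change of $\Theta$ changes $Q_\Theta$ by a bounded factor. For matrices this is false. For example, let $\Theta=\operatorname{Diag}(0,-\ell)$ with large $\ell$, and let $K=\operatorname{Diag}(0,1)$. Then $Q_\Theta(K)$ is of order $e^{-\ell}$, but a fixed nonzero off-diagonal entry in $\Theta$ makes it of order $\ell^{-3}$.

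What survives is a comparison along each line. We obtain it from the theorem of Stahl (2013); see also Eremenko (2015):

> For Hermitian matrices $\Theta,K$ there is a nonnegative measure $\mu$ on $[\lambda_{\min}(K),\lambda_{\max}(K)]$ such that $\operatorname{Tr}e^{\Theta+tK}=\int e^{ts}\,d\mu(s)$ for all real $t$.

**Lemma 3.1.** *One has $Q_\Theta(K)\le\|K\|^2$. If $\|K\|\le1/3$, then*

$$\tfrac14Q_\Theta(K)\le\Phi(\Theta+K)-\Phi(\Theta)-\langle P(\Theta),K\rangle\le Q_\Theta(K).\tag{3}$$

*Proof.* Let $g(t)=\Phi(\Theta+tK)$. By Stahl's theorem, $g''(t)$ and $g'''(t)$ are the second and third central moments of a probability distribution on $[-\|K\|,\|K\|]$. Thus $g''\le\|K\|^2$ and $|g'''|\le2\|K\|g''$.

When $\|K\|\le1/3$, the inequality $e^{2/3}<2$ gives $g''(0)/2\le g''(t)\le2g''(0)$ on $[0,1]$. The middle term of (3) equals $\int_0^1(1-t)g''(t)\,dt$. $\square$

The parameters of the algorithm are

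$$c=2^{-9},\qquad M=\frac{1+\ln n}{\bar\epsilon},\qquad\sigma_\gamma=\frac{c^2}{64\gamma^2}.$$

Let $\Gamma$ be the least power of 2 that is at least $3M$, and let $\mathcal G$ be the set of powers of 2 in $[2^{-6},\Gamma]$.

The next lemma locates a good step near $P(\Theta)$, with distance measured between matrix *square roots*.

**Lemma 3.2.** *For every $\Theta\in\mathbf S^n$ there exist $\gamma\in\mathcal G$ and $W_*\in\Sigma_n$ such that*

$$\|W_*^{1/2}-P(\Theta)^{1/2}\|_F\le c/\gamma\tag{4}$$

*and at least one of the following holds:*

(a) $\Phi(\Theta-\gamma FW_*)\le\Phi(\Theta)-8\sigma_\gamma$;

(b) $\gamma=\Gamma$ *and* $\Phi(\Theta-\gamma FW_*)\le\Phi(\Theta)$.

*Proof.* $1^0$. For positive definite $W,Z\in\Sigma_n$,

$$D(W\|Z):=\langle W,\ln W-\ln Z\rangle\ge\|W^{1/2}-Z^{1/2}\|_F^2.\tag{5}$$

Indeed, $\ln u\le u-1$ implies $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to the eigenvalues $a_i$ of $W$ and $b_j$ of $Z$, and sum with the weights $(u_i^Tv_j)^2$, where $u_i,v_j$ are the respective orthonormal eigenvectors.

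$2^0$. For $s\ge0$, Brouwer's theorem gives $W_s\in\Sigma_n$ with $W_s=P(\Theta-sFW_s)$. Any two solutions $W,W'$ satisfy

$$D(W\|W')+D(W'\|W)=-s\langle W-W',F(W-W')\rangle=0,$$

so they coincide by (5). Uniqueness and compactness imply that $W_s$ is continuous in $s$. Since $\langle W_s,FW_s\rangle=0$, we have

$$p(s):=D(W_s\|P(\Theta))=\Phi(\Theta)-\Phi(\Theta-sFW_s)\in[0,s].$$

$3^0$. If $\Gamma^2p(\Gamma)\le c^2$, then $W_*=W_\Gamma$ satisfies (4) and (b).

Otherwise, $s^2p(s)=c^2$ for some $s\in(0,\Gamma)$. As $p(s)\le s$, we have $s\ge c^{2/3}=2^{-6}$. Choose $\gamma\in\mathcal G$ with $s/2<\gamma\le s$, and put $W_*=W_s$. Then (5) implies (4), and convexity of $\Phi$ gives

$$\Phi(\Theta-\gamma FW_*)-\Phi(\Theta)\le-\frac\gamma s\,p(s)=-\frac{c^2\gamma}{s^3}\le-8\sigma_\gamma.\qquad\square$$

### 3.2 The Inner Loop

Fix $\Theta$ and $\gamma\in\mathcal G$, and set

$$\rho=2c/\gamma\le1/4,\qquad\eta=(4c\rho)^2=\sigma_\gamma/64.$$

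Choose any $R\in\mathbf S^n$ with $\|R-P(\Theta)^{1/2}\|_F\le\rho/2$. Define

$$\begin{aligned}\mathcal K&=\{z=(\Xi,S)\in\mathbf S^n\times\mathbf S^n:\ S\succeq\Xi^2,\ \operatorname{Tr}S\le\rho^2\},\\ W(z)&=R^2+R\Xi+\Xi R+S,\\ h(z)&=\Phi(\Theta-\gamma FW(z)).\end{aligned}$$

The set $\mathcal K$ is convex by the Schur complement lemma, and $W(\cdot)$ is affine.

The purpose of this parametrization is to separate two scales. The variable $\Xi$ is of order $\rho$ and ranges over a Euclidean ball. The semidefinite constraint is carried by $S$, which is only of order $\rho^2$. We can therefore afford to ignore the curvature of $h$ in $S$.

For $z,z'\in\mathcal K$, let $\Theta_z=\Theta-\gamma FW(z)$ and write $\Theta_{z'}-\Theta_z=K_1+K_2$, where

$$K_1=-\gamma F\big(R(\Xi'-\Xi)+(\Xi'-\Xi)R\big),\qquad K_2=-\gamma F(S'-S).$$

Our model of $h(z')-h(z)$ is

$$m_z(z')=\langle P(\Theta_z),K_1+K_2\rangle+2Q_{\Theta_z}(K_1).$$

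The inner loop starts at $z_0=(0,0)$ and makes $J=\lceil16\ln(1/\eta)\rceil$ steps

$$z_{j+1}\in\mathcal K,\qquad m_{z_j}(z_{j+1})\le\min_{\mathcal K}m_{z_j}+\eta/2.\tag{6}$$

It returns $W(z_J)$.

Each step is a problem of linear algebra. By (2), $m_z$ depends on $S'$ only through $\langle G,S'\rangle$, where $G=\gamma FP(\Theta_z)$. Put $g_-=\min[0,\lambda_{\min}(G)]$. For fixed $\Xi'$ with $\|\Xi'\|_F\le\rho$,

$$\min_{S':\,(\Xi',S')\in\mathcal K}\langle G,S'\rangle=\langle G-g_-I,\Xi'^2\rangle+g_-\rho^2.\tag{7}$$

The minimum is attained at $\Xi'^2$ if $g_-=0$. Otherwise it is attained at $\Xi'^2+(\rho^2-\|\Xi'\|_F^2)vv^T$, where $v$ is a unit eigenvector of $G$ for $\lambda_{\min}(G)$. Since $G-g_-I\succeq0$, *step (6) amounts to minimizing a convex quadratic function over a Euclidean ball.*

**Proposition 3.3.** *The inner loop returns $W\succeq0$ with $1/3\le\operatorname{Tr}W\le2$, and*

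$$\Phi(\Theta-\gamma FW)\le\Phi(\Theta-\gamma FW_*)+\sigma_\gamma$$

*for every $W_*\in\Sigma_n$ satisfying (4).*

*Proof.* $1^0$. We have $7/8\le\|R\|_F\le9/8$. On $\mathcal K$ we also have $\|\Xi\|_F\le\rho$ and $W(z)\succeq(R+\Xi)^2$. Consequently,

$$1/3\le(\|R\|_F-\rho)^2\le\operatorname{Tr}W(z)\le(\|R\|_F+\rho)^2\le2.$$

By (4), the matrix $\Xi_*=W_*^{1/2}-R$ has Frobenius norm at most $\rho$. Thus $z_*=(\Xi_*,\Xi_*^2)$ belongs to $\mathcal K$, and $W(z_*)=W_*$.

$2^0$. For $z,z'\in\mathcal K$, relation (2) yields

$$\|K_1\|\le2\gamma\cdot\tfrac98\cdot2\rho=9c,\qquad\|K_2\|\le2\gamma\rho^2=4c\rho\le c.$$

Write $Q=Q_{\Theta_z}$. By Lemma 3.1, $Q(K_2)\le\eta$. As $Q$ is a positive semidefinite quadratic form,

$$\tfrac12Q(K_1)-\eta\le Q(K_1+K_2)\le2Q(K_1)+2\eta.$$

Since $\|K_1+K_2\|\le10c<1/3$, inequality (3) applies and gives

$$\begin{aligned}(a)\quad&h(z')-h(z)\le m_z(z')+2\eta,\\(b)\quad&h(z')-h(z)\ge\langle P(\Theta_z),K_1+K_2\rangle+\tfrac18Q(K_1)-\eta/4.\end{aligned}\tag{8}$$

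$3^0$. Let $K_1,K_2$ correspond to the pair $z,z_*$. By (8.b),

$$m_z\big(z+\tfrac1{16}(z_*-z)\big)=\tfrac1{16}\big[\langle P(\Theta_z),K_1+K_2\rangle+\tfrac18Q(K_1)\big]\le\tfrac1{16}\big[h(z_*)-h(z)+\eta/4\big].$$

Combining this with (6) and (8.a), we get

$$h(z_{j+1})-h(z_*)\le\tfrac{15}{16}\big[h(z_j)-h(z_*)\big]+3\eta.$$

The initial difference is at most $10c<1$, because $\Phi$ is 1-Lipschitz. Hence $h(z_J)-h(z_*)\le(15/16)^J+48\eta\le49\eta\le\sigma_\gamma$. $\square$

### 3.3 The Algorithm

1. *Initialization:* Set $X_0=0$.
2. *Step $t=1,2,\dots$:* Put $\Theta=-FX_{t-1}$. For all $\gamma\in\mathcal G$ in parallel, run the inner loop to get $W^\gamma$. Compute an estimate $\widehat d_\gamma$, with error at most $\sigma_\gamma$, of
$$d_\gamma=\Phi(\Theta)-\Phi(\Theta-\gamma FW^\gamma).$$
If $\widehat d_\Gamma\ge-2\sigma_\Gamma$, take $\gamma_t=\Gamma$. Otherwise, take as $\gamma_t$ any $\gamma$ with $\widehat d_\gamma\ge5\sigma_\gamma$. Set $X_t=X_{t-1}+\gamma_tW^{\gamma_t}$.
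3. *Termination:* When $\operatorname{Tr}X_t\ge M$, output $Z=X_t/\operatorname{Tr}X_t$.

**Theorem 3.4.** (i) *Under (2), the algorithm solves the symmetric problem to accuracy $\bar\epsilon\in(0,1/2]$ in $O(1)\,\bar\epsilon^{-2/3}(1+\ln n)$ steps. Each step requires $O(\ln^2M)$ approximate minimizations of a convex quadratic function over a Euclidean ball.*

(ii) *For problem (1) on standard domains with $|\phi|\le1$, an $\epsilon$-solution can be computed by Boolean circuits of size $(N/\epsilon)^{O(1)}$ and depth*

$$\epsilon^{-2/3}\ln^{O(1)}(N/\epsilon).$$

*Proof.* $1^0$. The stepsize rule is well defined. By Proposition 3.3, case (b) of Lemma 3.2 gives $\widehat d_\Gamma\ge-2\sigma_\Gamma$, and case (a) gives $\widehat d_\gamma\ge6\sigma_\gamma$.

A step of the first kind increases $\Phi(-FX_t)$ by at most $3\sigma_\Gamma\le1$. It adds at least $\Gamma/3\ge M$ to the trace, so it is the last step. A step of the second kind decreases $\Phi(-FX_t)$ by at least $4\sigma_{\gamma_t}$. Since $\Phi(0)=\ln n$, at termination we have

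$$\lambda_{\max}(-FZ)\le\frac{\Phi(-FX_t)}{\operatorname{Tr}X_t}\le\frac{1+\ln n}{M}=\bar\epsilon.$$

$2^0$. Suppose the algorithm has not stopped after $t\ge1$ steps. Then $\sum_{s\le t}\gamma_s\le3\operatorname{Tr}X_t<3M$. Moreover,

$$\Phi(-FX_t)\ge\lambda_{\max}(-FX_t)\ge-\langle FX_t,X_t\rangle/\operatorname{Tr}X_t=0,$$

so the total decrease is at most $\ln n$. This gives $\sum_{s\le t}\gamma_s^{-2}\le16c^{-2}\ln n$. By Hölder's inequality,

$$t\le\Big(\sum_{s\le t}\gamma_s\Big)^{2/3}\Big(\sum_{s\le t}\gamma_s^{-2}\Big)^{1/3}\le O(1)M^{2/3}(\ln n)^{1/3}.$$

Both $|\mathcal G|$ and $J$ are $O(\ln M)$, and (i) follows.

$3^0$. To prove (ii), by Lemma 2.1 it suffices to implement one step with polynomial size and polylogarithmic depth. Iterated sums, iterated products, and inverses of rational matrices have such circuits (Csanky, 1976; Borodin et al., 1983). Below, *small* means a sufficiently high fixed power of $1/(nM)$. All tolerances in the algorithm exceed a small quantity.

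The arguments of $\Phi$ have spectral norm $O(M)$. Taylor polynomials of the exponential, of degree polynomial in $nM$, and their termwise derivatives therefore give $\Phi$, $P$, $P^{1/2}=e^{\Theta/2-\Phi(\Theta)I/2}$, and the coefficients of $Q$ with small errors.

In (7), we replace $vv^T$ by $V=P(-\beta G)$, with $\beta$ polynomially large. Since

$$\lambda_{\min}(G)\le\langle G,V\rangle\le\lambda_{\min}(G)+\beta^{-1}\ln n,$$

the resulting error is small. Adding a small multiple of $\|\Xi'\|_F^2$ keeps the approximate quadratic objective convex.

It remains to minimize $\frac12\langle H\Xi,\Xi\rangle+\langle g,\Xi\rangle$ over $\|\Xi\|_F\le\rho$, where $H\succeq0$ and the coefficients are polynomially bounded. Let $\Xi_\lambda=-(H+\lambda I)^{-1}g$. Then $\|\Xi_\lambda\|_F$ is nonincreasing in $\lambda$, and $\lambda\|\Xi_\lambda\|_F$ is nondecreasing. For a small $\nu$, bisection with $O(\ln(nM))$ linear systems finds the least $\lambda\in\{\nu,2\nu,\dots\}$ with $\|\Xi_\lambda\|_F\le\rho$. This $\lambda$ satisfies $\lambda\|\Xi_\lambda\|_F\ge(\lambda-\nu)\rho$. By Lagrange duality, the error in the objective is at most

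$$\tfrac\lambda2\big(\rho^2-\|\Xi_\lambda\|_F^2\big)\le\nu\rho^2.$$

Finally, $\mathcal K$ contains a ball of inverse polynomial radius about $(0,\rho^2I/(2n))$, and $m_z$ has a polynomial Lipschitz constant on $\mathcal K$. We can thus move the computed point slightly toward this center and round it to $O(\ln(nM))$ bits, so that (6) holds exactly. We take $R$ dyadic of the same precision. The matrices $W^\gamma$ and $X_t$ are then formed exactly, and their entries have $O(\ln(nM))$ bits throughout. $\square$

### 3.4 Illustration

**1.** Consider the $\ell_2$-fit problem

$$\mathrm{Opt}=\min_{\xi\in\mathcal X}\|\mathcal A\xi-b\|_2,\tag{9}$$

where $\mathcal X$ is a unit nuclear-norm ball, a spectahedron, or a unit block-$\ell_1$ ball. We normalize it so that the objective is at most 1 on $\mathcal X$. It has the form (1) with a Euclidean ball as $\mathcal Y$, so Theorem 3.4 applies. The nuclear-norm and block-$\ell_1$ versions include the problem on a Euclidean ball, for which deterministic methods need $\Omega(1/\epsilon)$ matrix-vector products in high dimension.

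**2.** Consider a semidefinite program with penalized constraints,

$$\min_{X\succeq0,\ \operatorname{Tr}X\le r_1}\Big\{\langle A_0,X\rangle+r_2\max_i\,[\langle A_i,X\rangle-b_i]_+\Big\},$$

where $\|A_i\|\le1$, $|b_i|\le r_1$, and $r_2\ge1$. Its saddle-point cost is bounded by $3r_1r_2$. It can therefore be solved to accuracy $\epsilon$ in parallel time $(r_1r_2/\epsilon)^{2/3}$, up to polylogarithmic factors, compared with $r_1r_2/\epsilon$ for mirror prox.

## 4 The Limit of Acceleration

### 4.1 Situation and Assumption

A *program* of length $T$ and memory $w$ is a list of $T$ instructions acting on $w$ bits. Each instruction flips a specified *target* bit if a specified Boolean function of at most three *control* bits equals 1. The target may be one of the controls, so ordinary assignments are included. The input is the initial memory, and the output is the final value of the first bit. The program is *reversible* if no instruction has its target among its controls.

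A program with $w\approx C\log_2T$ can be evaluated in polylogarithmic depth by composing transition tables, at size $T^{C+O(1)}$. Our assumption is that a much smaller size does not always permit a polynomial gain in depth.

**S.** *For all $\kappa,\alpha>0$ there is $C\ge1$ with the following property. For infinitely many $T$, some program of length $T$ and memory $\lceil C\log_2T\rceil$ has no equivalent circuit of size at most $T^{\kappa\sqrt C}$ and depth at most $T^{1-\alpha}$.*

We write **S′** for the same assertion about reversible programs. Both are unproved. They are worst-case versions of the cryptographic assumption that iterated hashing is inherently sequential (cf. Boneh et al., 2018).

**Theorem 4.1.** *Consider a program of length $T\ge2$ and memory $w$, where $\log_2T\le w\le T$. There is a normalized problem (9) on a unit nuclear-norm ball with the following properties:*

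- *Its size is $N\le2^{O(\sqrt{w\log T})}$.*
- *The mapping $\mathcal A$ depends only on the program.*
- *The vector $b$ is computed from the input in size $N^{O(1)}$ and depth $O(\log N)$.*
- *If the output is 1, then $\mathrm{Opt}=0$. If it is 0, then $\mathrm{Opt}\ge\frac1{12}(T+1)^{-3/2}$.*

*The same holds with a spectahedron as the domain and, for reversible programs, with a block-$\ell_1$ ball.*

**Corollary 4.2.** *Assume **S**, and let $\theta<2/3$. No family of circuits of size $(N/\epsilon)^{O(1)}$ and depth $\epsilon^{-\theta}(N/\epsilon)^{o(1)}$ approximates $\mathrm{Opt}$ within $\epsilon$ for all normalized problems (9) on nuclear-norm balls, or for all those on spectahedra. This remains true when the circuit may depend arbitrarily on $\mathcal A$. Under **S′**, the same holds for block-$\ell_1$ balls.*

*Proof.* Suppose such circuits exist, with $\theta\ge0$. Apply Theorem 4.1 with $w=\lceil C\log_2T\rceil$ and $\epsilon\approx(T+1)^{-3/2}/30$. The approximate value determines the output of the program. The resulting circuit has size at most $T^{\kappa\sqrt C}$, where $\kappa$ is independent of $C$. For each fixed $C$ its depth is $T^{3\theta/2+o(1)}$. This contradicts the assumption with $\alpha=(1-3\theta/2)/2$. $\square$

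### 4.2 Encoding the Memory

We represent a memory state by a unit vector whose dimension is much smaller than the number of states. The optimization variables will guess the small part of the memory needed by each instruction. Wrong guesses will correspond to subspaces nearly orthogonal to the true vector.

Put $L=T+1$. Let $q$ be the least power of 4 with $q\ge16L^3$, and let $\mathbb F$ be the field with $q$ elements. Set

$$k=\big\lceil\sqrt{w/\log_2q}\,\big\rceil\le L,\qquad\delta=\sqrt{k/q}\le\frac1{4L}.$$

Using a basis of $\mathbb F$ over $\mathbb F_2$, store the memory in an array $x\in\mathbb F^{k\times k}$. Flipping a bit then means adding a fixed array. Regard row $j$ as the coefficients of a polynomial $x_j(\cdot)$ of degree less than $k$, and write $x(s)=(x_1(s),\dots,x_k(s))$.

Let $\mathcal H$ be the Euclidean space with orthonormal basis $\{f_{s,z}:s\in\mathbb F,\ z\in\mathbb F^k\}$. The *fingerprint* of $x$ is the unit vector

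$$e(x)=q^{-1/2}\sum_{s\in\mathbb F}f_{s,x(s)}.$$

For an array $\Delta$, the permutation $U_\Delta:f_{s,z}\mapsto f_{s,z+\Delta(s)}$ satisfies $U_\Delta e(x)=e(x+\Delta)$.

For $t\le T$, let $I_t$ be the set of rows containing the control bits of instruction $t$. A *guess at stage $t$* is any assignment $g$ of values to these rows. It prescribes an update $\Delta_t(g)$, which is either zero or the flip of the target bit. We write $U_{t,g}=U_{\Delta_t(g)}$.

At the extra stage $L$, the only control bit is the output bit, and $I_L$ consists of its row. At this stage we admit only the guesses in which the output bit is 1.

For every guess, let $\Pi_{t,g}$ be the orthogonal projector onto

$$\operatorname{span}\{f_{s,z}:\ z_j=g_j(s)\ \text{for all } j\in I_t\}.$$

Distinct polynomials of degree less than $k$ agree at fewer than $k$ points. Therefore,

$$\begin{aligned}&\Pi_{t,g}e(x)=e(x)&&\text{if the rows $I_t$ of $x$ equal $g$},\\&\|\Pi_{t,g}e(x)\|_2\le\delta&&\text{otherwise.}\end{aligned}\tag{10}$$

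None of these operators depends on the input. Now let $x^0,\dots,x^T$ be the actual memory states, and put $e_t=e(x^t)$. Call a guess at stage $t$ *faithful* if its control bits agree with those of $x^{t-1}$.

**Lemma 4.3.** (i) *If $t\le T$ and $g$ is faithful, then $U_{t,g}^Te_t=e_{t-1}$.*

(ii) *If $g$ is not faithful, then $\|\Pi_{t,g}e_{t-1}\|_2\le\delta$.*

(iii) *If $t\le T$, $g$ is not faithful, and the program is reversible, then $\|\Pi_{t,g}U_{t,g}^Te_t\|_2\le\delta$.*

*Proof.* A faithful guess prescribes the actual update, which gives (i). Claim (ii) follows from (10).

For (iii), note that $U_{t,g}^Te_t=e(x^t-\Delta_t(g))$. The array $x^t-\Delta_t(g)$ can differ from $x^{t-1}$ only in the target bit. By reversibility, its control bits are those of $x^{t-1}$, so they disagree with $g$. Now apply (10). $\square$

### 4.3 Proof of Theorem 4.1

$1^0$. *The problem.* The variable $\xi$ is a square matrix acting on the direct sum of one copy of $\mathcal H$ for each pair $(t,g)$. Let $\bar\xi=(\xi+\xi^T)/2$, let $\bar\xi_{t,g}$ be its diagonal blocks, and put

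$$u_{t,g}=\Pi_{t,g}\bar\xi_{t,g}\Pi_{t,g},\qquad E_t=e_te_t^T.$$

Define the residuals

$$\begin{aligned}r_0&=\sum_gu_{1,g}-E_0/L,\\ r_t&=\sum_gu_{t+1,g}-\sum_gU_{t,g}u_{t,g}U_{t,g}^T\qquad(1\le t\le T),\\ r_*&=\operatorname{Tr}\xi-1.\end{aligned}$$

Let $r$ be the vector of all their entries, and set $\mathcal A\xi-b=r/4$.

When $\|\xi\|_1\le1$, we have $\sum_{t,g}\|u_{t,g}\|_F\le1$. Each $u_{t,g}$ enters at most two of $r_0,\dots,r_T$. Thus the linear part of $r$ has norm at most $\sqrt3$. Its constant part has norm at most $\sqrt2$, so the problem is normalized.

There are at most $Lq^{3k}$ guesses, and $\dim\mathcal H=q^{k+1}$. Hence $\log N=O(k\log q)=O(\sqrt{w\log T})$. The input enters only through $E_0$. Each entry of $E_0$ is $1/q$ or 0, according to whether certain $\mathbb F_2$-linear equations in the input hold. This gives the required circuit for $b$.

$2^0$. *Output 1.* Let $g_t$ consist of the rows $I_t$ of $x^{t-1}$. The guess $g_L$ is admissible. Take $\xi$ block-diagonal, with $E_{t-1}/L$ in block $(t,g_t)$ and zeros elsewhere. This matrix lies in the spectahedron, and hence in the nuclear-norm ball. By (10) and Lemma 4.3.i, all residuals vanish.

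$3^0$. *Output 0.* Now no guess at stage $L$ is faithful. Collecting terms, we get

$$\sum_{t=0}^T\langle E_t,r_t\rangle=-1/L+\langle\Lambda,\bar\xi\rangle,\tag{11}$$

where $\Lambda$ is block-diagonal with blocks

$$\Lambda_{t,g}=\Pi_{t,g}\big(E_{t-1}-U_{t,g}^TE_tU_{t,g}\big)\Pi_{t,g}\quad(t\le T),\qquad\Lambda_{L,g}=\Pi_{L,g}E_T\Pi_{L,g}.$$

By Lemma 4.3.i, the blocks of faithful guesses vanish. Lemma 4.3.ii then gives $-I\preceq\Lambda\preceq\delta^2I$.

Let $\|\xi\|_1\le1$, and let $\xi^+,\xi^-$ be the positive and negative parts of $\bar\xi$. Then $\operatorname{Tr}\xi^++\operatorname{Tr}\xi^-\le1$, so that $2\operatorname{Tr}\xi^-\le1-\operatorname{Tr}\xi=|r_*|$. It follows that $\langle\Lambda,\bar\xi\rangle\le\delta^2+|r_*|/2$. Since $\|E_t\|_F=1$, relation (11) and the Cauchy–Schwarz inequality give

$$\frac1{2L}\le\frac1L-\delta^2\le\sum_{t=0}^T\|r_t\|_F+|r_*|\le\sqrt{L+1}\,\|r\|_2.$$

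Thus $\|r\|_2/4\ge L^{-3/2}/12$ on the nuclear-norm ball, and in particular on the spectahedron.

$4^0$. *Block Lasso.* Let the program be reversible. The variable now has blocks $\xi^{t,g}\in\mathcal H$ with $\sum_{t,g}\|\xi^{t,g}\|_2\le1$. Put $u_{t,g}=\Pi_{t,g}\xi^{t,g}$ and

$$r_0=\sum_gu_{1,g}-e_0/L,\qquad r_t=\sum_gu_{t+1,g}-\sum_gU_{t,g}u_{t,g}\quad(1\le t\le T).$$

Again set $\mathcal A\xi-b=r/4$. The data are rational, since $q$ is a square. Normalization, size, and the computation of $b$ are checked as in $1^0$.

If the output is 1, the choice $\xi^{t,g_t}=e_{t-1}/L$, with all other blocks zero, gives $r=0$. If it is 0, the three claims of Lemma 4.3 give

$$\begin{aligned}\sum_{t=0}^T\langle e_t,r_t\rangle&=-\frac1L+\sum_{t\le T}\sum_g\big\langle\Pi_{t,g}(e_{t-1}-U_{t,g}^Te_t),\xi^{t,g}\big\rangle+\sum_g\big\langle\Pi_{L,g}e_T,\xi^{L,g}\big\rangle\\&\le-\frac1L+2\delta\le-\frac1{2L}.\end{aligned}$$

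Hence $\|r\|_2/4\ge L^{-3/2}/8$. $\square$

## 5 Notes and Remarks

1. The problem class and its examples come from Juditsky and Nemirovski (2011). Parallel algorithms for games on spectahedra were studied by Jain and Watrous (2009). The bound $O(1/\epsilon)$, up to logarithms, follows from Nemirovski (2004); see also Vasconcelos et al. (2023).

2. The exponent $2/3$ was known for simplexes. Carmon et al. (2020) obtained it for $\ell_\infty$ regression, counting linear systems and using multiplicative stability of the Hessian. Karmarkar et al. (2026) obtained it for simplex–simplex and simplex–ball games, counting matrix-vector products. Neither result carries over directly to spectahedra. There, Hessian stability fails, and the class includes games on two Euclidean balls, which require $\Omega(1/\epsilon)$ products.

3. Several ingredients of Sections 2 and 3 are borrowed.
   - The symmetrization is that of Gale et al. (1950), and the potential is the matrix version of the one in Grigoriadis and Khachiyan (1995).
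   - Obtaining the rate $t^{-3/2}$ from large proximal steps goes back to Monteiro and Svaiter (2010). Bullins and Lai (2022) give a mirror-prox version. For a bilinear cost on spectahedra, such schemes leave open how to compute the step.
   - Estimates like (3) appear in Bach (2010) and, for the matrix log-partition function, in Li and Cevher (2019).
   - The contraction argument in Proposition 3.3 is of the kind used by Karimireddy et al. (2018). Square-root variables are familiar from Burer and Monteiro (2003).

   The new element is the convex set $\mathcal K$, together with the observation that discarding the curvature in $S$ costs less than a step gains.

4. The vectors $e(x)$ are quantum fingerprints in the sense of Buhrman et al. (2001). Checking a claimed row against the hashes of all rows is an idea from Merlin-aided random access codes (Aaronson, 2006). Hardness of approximate linear programming with preprocessing was proved by Kalai et al. (2016). For parallel lower bounds in the black-box model, see Diakonikolas and Guzmán (2018). Theorem 4.1 differs from these results in giving, for explicit data, a relation between accuracy and depth that matches an algorithm.

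5. Our steps involve linear systems of order up to $n^2$ and cost much more work than mirror-prox steps. The gain is in parallel time, and we claim no gain in sequential time. Theorem 3.4 concerns entire standard domains, not arbitrary subsets with a simple prox-mapping, and its normalization includes the linear terms of $\phi$. The lower bound does not cover ordinary matrix games. Some unproved assumption is to be expected in Corollary 4.2, since an unconditional version would separate P from NC.
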